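# Stability of Discrete Simultaneous Perturbation Stochastic Approximation for Discretely Convex Loss Functions

Claude

*Autonomous unpublished manuscript*

# Abstract

Middle point discrete simultaneous perturbation stochastic approximation (DSPSA) searches $\mathbb Z^p$ using two noisy loss measurements per iteration. Its convergence theorem assumes bounded iterates and an inner product condition. We ask which perturbation rules keep the iterates bounded when the loss is only known to be Lipschitz and discretely convex, with a unique minimizer.

A rule that measures on a unit hypercube defines a value in the sense of cooperative game theory, and the answer is given by Shapley's axioms. The rule is stable for all $M^\natural$-convex losses exactly when it satisfies the null player and symmetry axioms. It is stable for all $L^\natural$-convex losses exactly when it satisfies the null player and efficiency axioms. Thus standard DSPSA is stable on the first class, but for $p\ge3$ it goes to infinity almost surely on a member of the second. Only rules that estimate the Shapley value are stable on both.

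Such rules end within a distance of the optimum that depends only on $p$. For $L^\natural$-convex losses this distance is $p-1$, which is the best possible. Their cost in measurement noise can be kept below a factor of $\pi^2/4$.

# Chapter 1: Introduction

Section 1.1 poses the question, Section 1.2 gives the definitions and earlier work, and Section 1.3 lists the results.

## 1.1 Motivation

A stochastic subgradient method with the usual gains cannot run away on a Lipschitz convex function with a unique minimizer. One would hope for the same from DSPSA on a discretely convex function.

Theorem 2.1 of Wang (2013) does not decide this, because it assumes bounded iterates and a mean step that always points toward the optimum. That dissertation shows that the second assumption does not follow from discrete convexity (Section 2.2), and it reports good performance on a loss where the assumption fails (Section 4.5). It also leaves the choice of perturbation distribution open (Section 8.2). We therefore ask:

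*For which perturbation rules does discrete convexity make DSPSA stable?*

The function $\max(x_1,x_2,x_3)-(x_1+x_2+x_3)/3$ shows the difficulty. It is constant along the direction $(1,1,1)$. Yet on each unit cube on the diagonal, the Bernoulli gradient estimate has mean $-(1,1,1)/12$. The algorithm is pushed along a direction in which the loss does not decrease.

## 1.2 Discretely Convex Stochastic Optimization

### 1.2.1 Problem Statement

Let $N=\{1,\dots,p\}$ and $N_0=N\cup\{0\}$. Write $e_i$ for the unit vectors of $\mathbb R^p$, with $e_0=0$. Write $\mathbf 1_S$ for the indicator vector of $S$, $\mathbf 1$ for the all-ones vector, and $x(S)=\sum_{i\in S}x_i$. The norm $\|\cdot\|$ is Euclidean. A function $F$ is submodular if $F(x\vee z)+F(x\wedge z)\le F(x)+F(z)$, where $\vee$ and $\wedge$ are the componentwise maximum and minimum.

We use the two basic notions of discrete convex analysis (Murota, 2003). A function $L:\mathbb Z^p\to\mathbb R$ is *$L^\natural$-convex* if $\tilde L(x_0,x)=L(x-x_0\mathbf 1)$ is submodular on $\mathbb Z^{N_0}$. It is *$M^\natural$-convex* if, whenever $x_i>z_i$, there is an index $j$, with $j=0$ or $x_j<z_j$, such that
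$$L(x)+L(z)\ge L(x-e_i+e_j)+L(z+e_i-e_j).\tag{1.1}$$
For example, the resource allocation loss $\sum_i h_i(x_i)+h_0(x(N))$ with convex $h_i$ is $M^\natural$-convex.

Let $\mathcal L$ and $\mathcal M$ be the classes of $L^\natural$-convex and $M^\natural$-convex functions that are Lipschitz and have a unique minimizer $\theta^*$. Only the measurements $y=L+\varepsilon$ are available.

### 1.2.2 Previous Work

Hill et al. (2004) study a discrete form of SPSA for separable losses, and Wang and Spall (2011) introduce the middle point algorithm. Wang (2013) verifies its inner product condition for three kinds of convex losses: separable, linear on each hypercube, and diagonally dominant quadratic. Ding et al. (2014) apply DSPSA to an $L^\natural$-convex control problem, but their guarantee rests on the separability of that problem. For smooth continuous problems, Sadegh and Spall (1998) find the Bernoulli perturbation asymptotically optimal. We know of no earlier stability result for DSPSA on either full class.

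Other algorithms use subgradients of the Lovász extension. Lim (2012) takes $p+1$ measurements per iteration. Hazan and Kale (2012), Ito (2019), and Zhang et al. (2020) give finite sample bounds. These methods rely on submodularity and do not cover $\mathcal M$.

The axioms below are due to Shapley (1953). Values that omit efficiency or symmetry are studied by Dubey et al. (1981) and Weber (1988). The sampling scheme of Section 3.3 combines complementary pairs (Covert and Lee, 2021) with the subset size distribution of Li and Yu (2024).

## 1.3 Summary of Main Results

The main result is Theorem 2.1, a necessary and sufficient condition for stability on each class. Theorems 3.1 and 3.2 bound the eventual distance from $\theta^*$, independently of the loss and the noise level. Theorem 3.3 finds a least noisy rule that is stable on both classes, which we call the arcsine rule.

**Table 1.1** Long-run behavior of three perturbation rules for $p\ge3$. The constant $R_p$ depends only on $p$.

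| Rule | Class $\mathcal M$ | Class $\mathcal L$ |
|---|---|---|
| Bernoulli $\pm1$ | within $R_p$ of $\theta^*$ | diverges for some loss |
| Other i.i.d. symmetric rules, such as uniform on $\{\pm1,\pm3\}$ | bounded | diverges for some loss |
| Arcsine | within $R_p$ of $\theta^*$ | within $p-1$ of $\theta^*$ (maximum norm) |

# Chapter 2: Stability of the Algorithm

This chapter defines the rules, constructs the losses on which they diverge, and proves the classification.

## 2.1 Algorithm Description

For $\theta\in\mathbb R^p$, let $x_\theta=\lfloor\theta\rfloor$ and $m_\theta=x_\theta+\mathbf 1/2$. The proofs use only that $\theta\in x_\theta+[0,1]^p$, so boundary ties may be broken in any way.

A *rule* is the distribution of a bounded random pair $(\Delta,W)$ in $\mathbb R^p\times\mathbb R^p$ such that $\Delta$ has odd integer components and $E(W\Delta^T)=I$. It is a *unit rule* if $\Delta\in\{\pm1\}^p$. Standard DSPSA is the unit rule with independent Bernoulli components and $W=\Delta^{-1}$, taken componentwise.

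Step 1: Choose $\hat\theta_0\in\mathbb R^p$ and set $k=0$.

Step 2: Draw $(\Delta_k,W_k)$ from the rule, independently of the past.

Step 3: With $m=m_{\hat\theta_k}$, set
$$\hat\theta_{k+1}=\hat\theta_k-a_k\big(y(m+\Delta_k/2)-y(m-\Delta_k/2)\big)W_k .$$
Increase $k$ and return to Step 2.

We assume throughout: (i) $a_k>0$, $\sum a_k=\infty$, and $\sum a_k^2<\infty$; (ii) given the past and the random choices of iteration $k$, the measurement errors have mean zero and uniformly bounded variance.

A rule is *stable* on a class if $\sup_k\|\hat\theta_k\|<\infty$ a.s. for every loss in the class, every initial point, and all gains and noise satisfying (i) and (ii).

The mean of the gradient estimate is
$$\bar g_L(\theta)=E\big[(L(m_\theta+\Delta/2)-L(m_\theta-\Delta/2))W\big].$$
Central differences are exact for quadratics, so
$$\bar g_Q(\theta)=\nabla Q(m_\theta)\quad\text{for every polynomial $Q$ of degree at most 2.}\tag{2.1}$$

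A *game* is a real function $v$ on the subsets of $N$. A unit rule defines the linear map
$$\phi(v)=E\big[(v(A)-v(N\setminus A))W\big],\qquad A=\{i:\Delta_i=1\},$$
which we call its *value*. Then $\bar g_L(\theta)=\phi(v)$ for the game $v(S)=L(x_\theta+\mathbf 1_S)$. Shapley's axioms are the following.

- **(A1) Null player.** If $v(S\cup i)=v(S)$ for all $S$, then $\phi_i(v)=0$.
- **(A2) Efficiency.** $\sum_i\phi_i(v)=v(N)-v(\emptyset)$.
- **(A3) Symmetry.** If $v(S\cup i)=v(S\cup j)$ for all $S\subseteq N\setminus\{i,j\}$, then $\phi_i(v)=\phi_j(v)$.

For nonempty $T$, let $v_T(S)=1$ if $T\subseteq S$ and $0$ otherwise. These games and the constant game form a basis. Every unit rule maps constants to $0$ and $v_{\{i\}}$ to $e_i$. The three axioms together force $\phi(v_T)=\mathbf 1_T/|T|$, which defines the *Shapley value*. The Bernoulli rule gives $\phi(v_T)=2^{1-|T|}\mathbf 1_T$, which is the *Banzhaf value*.

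For an ordering $\sigma$ of $N$, the *marginal vector* $s^\sigma(v)$ has $i$th component $v(S\cup i)-v(S)$, where $S$ is the set of predecessors of $i$. The Shapley value is the average of all marginal vectors.

## 2.2 Preliminary Results

A vector $s$ is a *subgradient* of $L$ at $x$ if $x$ minimizes $L(z)-s^Tz$ over $\mathbb Z^p$. We use four facts from Murota (2003, Chapters 6–8).

- **(F1)** Adding a separable convex function preserves each kind of convexity. For convex $h$, the function $h(x(T))$ is $M^\natural$-convex. Sums of convex functions of the variables $x_i$ and $x_i-x_j$ are $L^\natural$-convex.
- **(F2)** A point $x$ minimizes an $L^\natural$-convex function if no point $x\pm\mathbf 1_S$ is better. It minimizes an $M^\natural$-convex function if no point $x+e_i-e_j$, with $i,j\in N_0$, is better.
- **(F3)** If $L$ is $L^\natural$-convex, every marginal vector of $S\mapsto L(x+\mathbf 1_S)$ is a subgradient at $x$.
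- **(F4)** If $L$ is $M^\natural$-convex and $B$ is a finite integer box, then $F_B(s)=\max_{z\in B}\big[\sum_{i\in N}(s_i-s_0)z_i-L(z)\big]$ is submodular on $\mathbb R^{N_0}$.

By (F1), (F2), and uniqueness of the minimizer, each $L\in\mathcal L\cup\mathcal M$ has a constant $\beta>0$ such that
$$\text{every $c$ with $\|c\|\le2\beta$ is a subgradient at }\theta^*.\tag{2.2}$$

For $M^\natural$-convex $L$, the vector $\nabla^+L(z)=(L(z+e_i)-L(z))_{i\in N}$ is a subgradient at $z$. Indeed, let $j\in N$ and $i\in N_0\setminus\{j\}$. Applying (1.1) to $z+e_j$ and $z+e_i-e_j$ at the index $j$ gives
$$L(z+e_i-e_j)-L(z)\ge L(z+e_i)-L(z+e_j).$$
For $j=0$ this holds with equality, so (F2) applies.

We identify $s\in\mathbb R^p$ with $(0,s)\in\mathbb R^{N_0}$. We also use a standard lattice identity (cf. Topkis, 1976). Suppose that for all $i\ne j$ in $N_0$, a vector $s^{ij}$ satisfies $s^{ij}_i-s^{ij}_j\ge s_i-s_j$. Add a constant to $s^{ij}$ so that $s^{ij}_i=s_i$. Then
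$$s=\bigvee_i\bigwedge_{j\ne i}s^{ij},\tag{2.3}$$
because the $i$th minimum is at most $s$ and agrees with $s$ in coordinate $i$.

The next lemma removes the noise from all later arguments.

**Lemma 2.1.** Let $L$ be Lipschitz. Almost surely there is a sequence $\tilde\theta_k$ with
$$\tilde\theta_{k+1}=\tilde\theta_k-a_k\bar g_L(\hat\theta_k),\qquad \tilde\theta_k-\hat\theta_k\to0.\tag{2.4}$$
Suppose also that $V$ is convex on $\mathbb R^p$, $r\in\mathbb R$, and $\delta>0$. Assume that at every $\theta'$ with $V(\theta')>r$, some subgradient $\xi$ of $V$ satisfies $\xi^T\bar g_L(\theta)\ge\delta$ whenever $\|\theta-\theta'\|\le\delta$. Then a.s. $V(\tilde\theta_k)\le r$ for all large $k$.

*Proof.* Let $\zeta_k$ be the gradient estimate minus $\bar g_L(\hat\theta_k)$. These are martingale differences with bounded second moments, so $\sum a_k\zeta_k$ converges a.s. Take $\tilde\theta_k=\hat\theta_k-\sum_{j\ge k}a_j\zeta_j$.

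Since $\bar g_L$ is bounded, $\|\tilde\theta_{k+1}-\hat\theta_k\|\le\delta$ for large $k$. The subgradient inequality at $\tilde\theta_{k+1}$ then gives
$$V(\tilde\theta_{k+1})\le\max\{r,\;V(\tilde\theta_k)-\delta a_k\}.$$
The conclusion follows from $\sum a_k=\infty$. Q.E.D.

## 2.3 Almost Sure Divergence

For $|T|\ge2$, let $U_T$ be the space of vectors supported on $T$ whose components sum to zero. We show that a single drift along a direction of constant loss can be amplified into divergence.

**Lemma 2.2.** Fix a rule. Let $U$ be $U_T$ or the line $\mathbb R\mathbf 1_T$, and let $P$ be the orthogonal projection onto $U$. Suppose that $\bar g_f(\theta)\notin U$ for some $\theta$ and some function $f(x)$ depending only on $Px$. Then there is a loss $L$, in $\mathcal L$ in the first case and in $\mathcal M$ in the second, for which $\|\hat\theta_k\|\to\infty$ a.s. This holds for every initial point, gain sequence, and noise.

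*Proof.* On a finite subset of $U$, the exponentials $e^{t^Tx}$ with $t\in U$ span all functions. So we may take $f(x)=e^{t^Tx}$ with $t\in U$. Then
$$\bar g_f(\theta)=e^{t^Tm_\theta}\gamma(t),\qquad \gamma(t)=E\big[2\sinh(t^T\Delta/2)\,W\big]\notin U.\tag{2.5}$$
Choose a unit vector $w\perp U$ with $w^T\gamma(t)<0$.

We first build a function that confines the iterates to a tube around $U^\perp$. Let $\mathcal N=\{e_i-e_j:i<j\text{ in }T\}$ in the first case and $\mathcal N=\{\mathbf 1_T\}$ in the second. Choose $c_0>0$ such that $\max_{n\in\mathcal N}|n^Tx|\ge c_0\|Px\|$ for all $x$. Let $h_R(s)=s^2/2$ for $|s|\le R$, continued linearly with slopes $\pm R$. Put
$$H(x)=\sum_{n\in\mathcal N}h_R(n^Tx).$$
The Lipschitz constant of $\nabla H$ is bounded independently of $R$, and $E(W\Delta^T)=I$. Hence there is a constant $C$, independent of $R$, such that $\|\bar g_H(\theta)-\nabla H(\theta')\|\le C$ whenever $\|\theta-\theta'\|\le1$. Also,
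$$(P\theta')^T\nabla H(\theta')=\sum_{n\in\mathcal N}|n^T\theta'|\min(|n^T\theta'|,R)\ge c_0\|P\theta'\|\min(c_0\|P\theta'\|,R).$$
Set $r=(C+2)/c_0^2$. For every $R\ge c_0r$ we obtain
$$\frac{(P\theta')^T\bar g_H(\theta)}{\|P\theta'\|}\ge2\quad\text{if }\|P\theta'\|>r\text{ and }\|\theta-\theta'\|\le1.\tag{2.6}$$

Choose a tube $Z=\{x:\|Px\|\le r_1\}$ containing every point that can be measured when $\|P\hat\theta_k\|\le r+1$. Fix $R\ge c_0r$ so that $|n^Tx|\le R-2$ on $Z$ for all $n\in\mathcal N$. Let $b=f$ on $Z$ and $b=0$ elsewhere. This function is bounded. Define
$$L(x)=H(x)+\eta\,b(x)+\epsilon\|x\|_1,$$
where $0<\eta<1/2$ is small enough that $2\eta\sup b\le1$ and $\eta\sup\|\bar g_b\|\le1/2$. The number $\epsilon>0$ is chosen below.

We check that $L$ is in the required class. In the first case, $H+\eta b$ depends only on the coordinates in $T$ and is invariant under adding $\mathbf 1$. For distinct $i,j\in T$, the mixed second difference of $H$ is nonpositive. It equals $-1$ on each unit square that has a corner in $Z$. The mixed difference of $\eta b$ is at most $1$ on those squares and is zero on the others. So $H+\eta b$ is submodular, and its invariance makes it $L^\natural$-convex.

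In the second case, the same comparison of ordinary second differences shows that $H+\eta b$ is a convex function of $x(T)$. In both cases (F1) allows the term $\epsilon\|x\|_1$.

At integer points with $Px\ne0$ we have $L\ge1/2>\eta$. Where $Px=0$ we have $L=\eta+\epsilon\|x\|_1$. So $0$ is the unique minimizer, and $L$ is clearly Lipschitz.

Now put
$$2c=\eta\,|w^T\gamma(t)|\inf_{\|P\theta\|\le r+1}e^{t^Tm_\theta}>0.$$
Take $\epsilon$ so small that the term $\epsilon\|x\|_1$ changes $\bar g_L$ by at most $\min(1/2,c)$ in norm. By (2.6), Lemma 2.1 applies with $V(\theta)=\|P\theta\|$. Thus $\|P\hat\theta_k\|\le r+1$ for all large $k$.

For such $k$ all measurements lie in $Z$, where $H$ is quadratic. Eqn. (2.1) gives $\bar g_H(\hat\theta_k)\in U$, so $w^T\bar g_L(\hat\theta_k)\le-2c+c=-c$. By (2.4), $w^T\hat\theta_k\to\infty$. Q.E.D.

## 2.4 Almost Sure Boundedness

For the class $\mathcal M$ we use the following property of a rule. For unit rules it follows from (A1) and (A3).

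**(P)** If $i,j\in N_0$ and $f(z+e_i)=f(z+e_j)$ for all $z$, then $(e_i-e_j)^T\bar g_f\equiv0$.

**Lemma 2.3.** A unit rule satisfying (A1) and (A2) is stable on $\mathcal L$. Any rule satisfying (P) is stable on $\mathcal M$.

*Proof.* Translate so that $\theta^*=0$. We show that
$$\liminf_{\|\theta\|\to\infty}\ \theta^T\bar g_L(\theta)/\|\theta\|\ge2\beta .\tag{2.7}$$
Lemma 2.1 with $V=\|\cdot\|$ then gives stability.

Let $\|\theta_n\|\to\infty$ and $x_n=x_{\theta_n}$. Pass to a subsequence along which $\theta_n/\|\theta_n\|\to u$ and $L(x_n+\cdot)-L(x_n)$ converges pointwise to a function $\ell$. Then $\bar g_L(\theta_n)\to G$, where $G$ is the value of $\bar g_\ell$ on $[0,1]^p$.

Let $D$ be the closure of the set of $s$ for which $L(z)-s^Tz$ is bounded below. It is compact and contains all subgradients of $L$. Put $\mu=\max_{s\in D}u^Ts$. By (2.2), $\mu\ge2\beta$, so it suffices to prove that $u^TG=\mu$.

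For fixed $z$,
$$u^Ts_n\to\mu\quad\text{whenever $s_n$ is a subgradient at }x_n+z.\tag{2.8}$$
To see this, let $L-s^T(\cdot)$ be bounded below. Then
$$s_n^T(x_n+z)\ge L(x_n+z)-L(0)\ge s^T(x_n+z)-O(1).$$
Dividing by $\|\theta_n\|$ gives $\liminf u^Ts_n\ge u^Ts$. Since $s_n\in D$, (2.8) follows.

*Case 1: $L\in\mathcal L$.* Write $v(S)=\ell(\mathbf 1_S)=\sum_Td_Tv_T(S)$. By (F3) and (2.8), $u^Ts^\sigma(v)=\mu$ for every $\sigma$. Interchanging two consecutive elements $i,j$ that follow a set $S$ in the ordering gives
$$(u_i-u_j)\big(v(S\cup\{i,j\})-v(S\cup i)-v(S\cup j)+v(S)\big)=0 .$$
If $u_i\ne u_j$, all these mixed differences vanish, so $d_T=0$ whenever $i,j\in T$. Hence $u$ is constant on each $T$ with $d_T\ne0$.

Both $\phi(v_T)$ and $s^\sigma(v_T)$ are supported on $T$ and have sum $1$. Therefore $u^TG=u^T\phi(v)=u^Ts^\sigma(v)=\mu$.

*Case 2: $L\in\mathcal M$.* A vector $s$ makes $L-s^T(\cdot)$ bounded below exactly when $\sup_BF_B(s)<\infty$. Also $F_B\ge-L(0)$ when $0\in B$. So (F4) shows that $D+\mathbb R\mathbf 1\subset\mathbb R^{N_0}$ is closed under $\vee$ and $\wedge$. By (2.3),
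$$D=\{s:\ s_i-s_j\le d_{ij}\text{ for all }i\ne j\text{ in }N_0\},\qquad d_{ij}=\max_{s\in D}(s_i-s_j).$$
Linear programming duality gives $\lambda_{ij}\ge0$ with
$$u=\sum\lambda_{ij}(e_i-e_j),\qquad \mu=\sum\lambda_{ij}d_{ij}.$$
For every $z$, the vector $\nabla^+\ell(z)$ lies in $D$, and $u^T\nabla^+\ell(z)=\mu$ by (2.8). Thus, if $\lambda_{ij}>0$, then $\ell(z+e_i)-\ell(z+e_j)=d_{ij}$ for all $z$.

Subtract from $\ell$ a linear function with this same difference. Property (P) and eqn. (2.1) give $(e_i-e_j)^TG=d_{ij}$. Summing with the weights $\lambda_{ij}$ gives $u^TG=\mu$. Q.E.D.

**Theorem 2.1.** Consider a unit rule with value $\phi$.

(a) It is stable on $\mathcal L$ if and only if $\phi$ satisfies the null player and efficiency axioms.

(b) It is stable on $\mathcal M$ if and only if $\phi$ satisfies the null player and symmetry axioms.

(c) It is stable on both classes if and only if $\phi$ is the Shapley value.

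If the rule is not stable on one of these classes, then that class contains a loss for which $\|\hat\theta_k\|\to\infty$ a.s., for every initial point, gain sequence, and noise.

*Remarks:*

1. The Banzhaf value satisfies (A1) and (A3), and it satisfies (A2) only for $p\le2$. So dimension three is exactly where standard DSPSA begins to fail on $\mathcal L$.

2. The divergence occurs even without measurement noise, and no gains satisfying (i) prevent it.

*Proof.* Lemma 2.3 gives sufficiency in (a) and (b). For necessity and the last assertion, suppose that the class contains no such divergent loss. By Lemma 2.2, $\phi(v)\in U$ for each relevant space $U$ and each game $v(S)$ that depends only on $P\mathbf 1_S$.

For $\mathcal L$, take $U=U_T$ and $i\in T$. The game $v_T-v_{\{i\}}$ depends only on $S\cap T$, and it takes equal values at $\emptyset$ and $T$. So it depends only on $P\mathbf 1_S$. Hence $\phi(v_T)-e_i\in U_T$, which means that $\phi(v_T)$ is supported on $T$ and has sum $1$. Linearity gives (A1) and (A2).

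For $\mathcal M$, take $U=\mathbb R\mathbf 1_T$. The games in question are the functions of $|S\cap T|$. Therefore $\phi(v_T)=\alpha_T\mathbf 1_T$ for some number $\alpha_T$, which gives (A1).

For $|T|\ge2$, the game $\sum_{l\in T}v_{T\setminus l}$ is also a function of $|S\cap T|$. Its value has $i$th component $\sum_{l\in T}\alpha_{T\setminus l}-\alpha_{T\setminus i}$ for $i\in T$. So $\alpha_{T\setminus i}$ does not depend on $i$. It follows that $\alpha_T$ depends only on $|T|$. Thus $\phi$ commutes with permutations of $N$, and (A3) holds.

Part (c) follows from (a) and (b). Q.E.D.

## 2.5 Wider Perturbations and Wider Classes

Wang (2013, Section 4.6) tests perturbations that are uniform on $\{\pm1,\pm3\}$. Such rules have the same stability properties as the Bernoulli rule.

**Corollary 2.1.** Let the components of $\Delta$ be i.i.d., symmetric, bounded odd integers, and let $W=\Delta^{-1}$. The rule is stable on $\mathcal M$. For $p\ge3$, it diverges a.s. on some loss in $\mathcal L$.

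*Proof.* If $f$ is invariant along $e_i-e_j$ with $i,j\in N$, then interchanging $\Delta_i$ and $\Delta_j$ preserves both measured values of $f$ and interchanges $W_i$ and $W_j$. If $f$ is invariant along $e_i$, then negating $\Delta_i$ preserves the values and negates $W_i$. So (P) holds.

In (2.5), independence gives $\gamma_i(t)=\psi(t_i)\prod_jEe^{t_j\Delta_1/2}$, where
$$\psi(s)=2E[\Delta_1^{-1}e^{s\Delta_1/2}]\big/Ee^{s\Delta_1/2}.$$
This function is odd and bounded, and $\psi'(0)=1$. Hence $\psi(2s)\ne2\psi(s)$ for some $s$. For $t=s(e_1+e_2-2e_3)$, the components of $\gamma(t)$ do not sum to zero. Apply Lemma 2.2 with $U=U_{\{1,2,3\}}$. Q.E.D.

**Corollary 2.2.** For $p\ge3$, no unit rule is stable on a class that contains $\mathcal L\cup\mathcal M$ and is closed under the reflection $J:x_3\mapsto-x_3$.

*Remark:* This applies to the Lipschitz, uniquely minimized functions that are integrally convex, or discretely convex in Miller's sense. See Murota and Shioura (2001) for the inclusions.

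*Proof.* Both $(\Delta,W)$ and $(J\Delta,JW)$ would be stable on $\mathcal L\cup\mathcal M$, so both would have the Shapley value. Consider the game $v(A)=\Delta_1\Delta_2\Delta_3$. For it, $\phi_1(v)=2E(\Delta_1\Delta_2\Delta_3W_1)$ has opposite signs under the two rules. But its Shapley value has first component $2/3$. Q.E.D.

# Chapter 3: Distance from the Optimal Point

The radius supplied by (2.7) depends on the loss. In this chapter we remove that dependence for values with nonnegative weights, and then select a rule. We take $\theta^*=0$ in the proofs of Sections 3.1 and 3.2.

A nonempty proper subset $S$ of $N_0$ is a *top set* of a vector $z$ if $\min_{i\in S}z_i\ge\max_{j\notin S}z_j$.

**Lemma 3.1.** Let $F$ be submodular on $\mathbb Z^{N_0}$ or $\mathbb R^{N_0}$, and invariant under adding constants. If $S$ is a top set of $z$, then for all $z'$ and $\delta>0$ (integral in the first case),
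$$F(z'+z+\delta\mathbf 1_S)-F(z'+z)\ge F(z'+\delta\mathbf 1_S)-F(z').$$

*Proof.* Add a constant to $z$ so that it is nonnegative on $S$ and nonpositive elsewhere. By submodularity, lowering coordinates outside $S$ does not decrease the increment in direction $\delta\mathbf 1_S$. That increment equals the increment in direction $-\delta\mathbf 1_{N_0\setminus S}$, so raising coordinates in $S$ does not decrease it either. Q.E.D.

## 3.1 Sharp Bound for $L^\natural$-Convex Loss Functions

**Theorem 3.1.** (a) Suppose the value of a unit rule is a fixed convex combination of the marginal vectors $s^\sigma$. Then for every $L\in\mathcal L$,
$$\limsup_k\|\hat\theta_k-\theta^*\|_\infty\le p-1\quad\text{a.s.}$$
(b) There is a loss in $\mathcal L$ for which every unit rule has $\limsup_k\|\hat\theta_k-\theta^*\|_\infty\ge p-1$ a.s.

*Remark:* Part (a) covers the Shapley value. Its proof looks for a gap among the sorted coordinates, as in the proximity theorem for $L$-convex functions (Murota, 2003, Chapter 7).

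*Proof.* (a) Fix $\lambda>1$ and let
$$V(\theta)=\max_{\emptyset\ne S\subseteq N}\Big[\frac{\theta(S)}{|S|}+\frac{\lambda(|S|-1)}2\Big]\ \ge\ \max_i\theta_i .$$
Let $S$ attain the maximum at $\theta'$. Put $n=|S|$ and $\mu=\theta'(S)/n$. Comparing $S$ with the sets obtained by removing or adding one element gives
$$\theta'_i\ge\mu-\lambda(n-1)/2\quad(i\in S),\qquad \theta'_j\le\mu-\lambda(n+1)/2\quad(j\in N\setminus S).$$
So the coordinates in $S$ exceed the others by at least $\lambda$. They are also at least $V(\theta')-\lambda(p-1)$.

Suppose that $V(\theta')>\lambda p-1$ and $\|\theta-\theta'\|\le(\lambda-1)/3$. Then $\theta_i>0$ and $\theta_i>\theta_j+1$ for $i\in S$ and $j\in N\setminus S$. Hence $S$ is a top set of $z=x_\theta+\mathbf 1_{N\setminus S}$, where $z_0=0$.

By (F3), every marginal vector $s$ on this hypercube has $s(N\setminus S)\le L(z)-L(x_\theta)$. Its total is $s(N)=L(z+\mathbf 1_S)-L(x_\theta)$. Applying Lemma 3.1 to $\tilde L$ gives
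$$s(S)\ge L(z+\mathbf 1_S)-L(z)\ge L(\mathbf 1_S)-L(0)>0 .$$
The same bound holds for $\bar g_L(\theta)$. Since $\mathbf 1_S/n$ is a subgradient of $V$ at $\theta'$, Lemma 2.1 gives $\limsup_k\max_i\hat\theta_{ki}\le\lambda p-1$. Let $\lambda\downarrow1$.

The reflection $x\mapsto-x$ preserves $\mathcal L$ and reverses the orderings $\sigma$. It gives the matching bound from below.

(b) Let $\epsilon=1/(4p)$ and $h(d)=\max(\epsilon d,-d)$. With $x_0=0$, put
$$L(x)=\sum_{i=1}^ph(x_i-x_{i-1}).$$
This loss is in $\mathcal L$, and $\theta^*=0$. On the vertices of a hypercube it agrees with a quadratic. So (2.1) gives $\bar g_L(\theta)=\sum_i\zeta_i(e_i-e_{i-1})$ for every unit rule. Here, with $x=x_\theta$ and $d_i=x_i-x_{i-1}$,
$$\zeta_1=h(x_1+1)-h(x_1),\qquad \zeta_i=\tfrac12\big(h(d_i+1)-h(d_i-1)\big)\quad(i\ge2).$$
Every $\zeta_i$ is at most $\epsilon$. If $\theta_p<p-1$, then $x_1\le-1$ or $d_i\le0$ for some $i\ge2$. In either case some $\zeta_i\le-(1-\epsilon)/2$. With $w=(1,2,\dots,p)^T$, we get $w^T\bar g_L(\theta)=\sum_i\zeta_i\le-1/4$.

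By (2.4), either $\hat\theta_{kp}\ge p-1$ infinitely often or $w^T\hat\theta_k\to\infty$. Q.E.D.

## 3.2 Bound for $M^\natural$-Convex Loss Functions

Put $K=p^2(p+1)$. For $S\subset N_0$, let $n_S=\mathbf 1_S$ if $0\notin S$, and let $n_S=-\mathbf 1_{N\setminus S}$ if $0\in S$. These are vectors in $\mathbb R^p$.

**Lemma 3.2.** Let $L\in\mathcal M$ with $\theta^*=0$. Let $x\in\mathbb Z^p$, $G\in\mathbb R^p$, and $\|c\|\le\beta$. Suppose that for all $i\ne j$ in $N_0$, the number $G_i-G_j$ is a convex combination of the differences $L(z+e_i)-L(z+e_j)$ with $\|z-x\|_\infty\le1$. Then $n_S^Tx\ge-K$ for every top set $S$ of $G-c$.

*Proof.* Take a box $B$ containing $0$ and all these points $z$. Put
$$F(s)=F_B(s)-\sum_{i\in N}(s_i-s_0)x_i .$$
This function is submodular and invariant under adding constants. Write $\operatorname{osc}(s)=\max_is_i-\min_is_i$. Let $\kappa(s)$ be the least nonnegative number such that
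$$F(s')\ge F(s)-\kappa(s)\operatorname{osc}(s'-s)\quad\text{for all }s'.$$
If $s=\nabla^+L(z)$ with $\|z-x\|_\infty\le1$, then $z$ attains the maximum in $F_B(s)$. Using the same $z$ in $F_B(s')$ shows that $\kappa(s)\le p$.

We claim that $\kappa(s\vee t)\le\kappa(s)+\kappa(t)$. Given $s'$, add a constant so that $s'\le s\vee t$, with equality in some coordinate. Let $\omega=\operatorname{osc}(s\vee t-s')$. The components of $s-s'\wedge s$ lie in $[0,\omega]$, so
$$F(s')\ge F(s'\vee s)+F(s'\wedge s)-F(s)\ge F(s'\vee s)-\kappa(s)\omega .$$
The same step with $s'\vee s$ and $t$ gives $F(s'\vee s)\ge F(s\vee t)-\kappa(t)\omega$. This proves the claim. The inequality $\kappa(s\wedge t)\le\kappa(s)+\kappa(t)$ follows symmetrically.

By hypothesis, $G$ has a representation (2.3) in which each of the $p(p+1)$ vectors is some $\nabla^+L(z)$ plus a constant. Thus $\kappa(G)\le K$.

By (2.2), $F_B$ is constant near $c$. For small $\delta>0$, Lemma 3.1 therefore gives
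$$K\delta\ge F(G)-F(G-\delta\mathbf 1_S)\ge F(c)-F(c-\delta\mathbf 1_S)=-\delta\,n_S^Tx .$$
Q.E.D.

A *semivalue* has the form $\phi_i(v)=\sum_{S\subseteq N\setminus i}w_{|S|}(v(S\cup i)-v(S))$, where the weights in the sum are nonnegative and total $1$. The Banzhaf and Shapley values are semivalues.

**Theorem 3.2.** There is a constant $R_p$, depending only on $p$, with the following property. For every unit rule whose value is a semivalue and every $L\in\mathcal M$,
$$\limsup_k\|\hat\theta_k-\theta^*\|\le R_p\quad\text{a.s.}$$
Moreover, a.s. on the event that $\hat\theta_k$ converges, its limit is within $p^2(p+1)+1$ of $\theta^*$ in the maximum norm.

*Remark:* The Lyapunov function below is borrowed from the theory of Skorokhod problems and stop operators on polyhedra (see Dupuis and Ishii, 1991, and Krejčí and Vladimirov, 2001).

*Proof.* For distinct $i,j\in N$,
$$\phi_i(v)-\phi_j(v)=\sum_{S\subseteq N\setminus\{i,j\}}(w_{|S|}+w_{|S|+1})\big(v(S\cup i)-v(S\cup j)\big),$$
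and these weights total $1$. Pairs involving the index $0$ are covered by the definition of a semivalue. So Lemma 3.2 applies to $G=\bar g_L(\theta)$ and $x=x_\theta$.

Any vector is a nonnegative combination of the vectors $n_S$ of its top sets. Let $\mathcal N=\{\pm\mathbf 1_S:\emptyset\ne S\subseteq N\}$. For $\|\theta-\theta'\|\le1$ and $\|c\|\le\beta$, it follows that
$$\bar g_L(\theta)-c\in\operatorname{cone}\{n\in\mathcal N:\ n^T\theta'\ge-K-2p\}.\tag{3.1}$$

Let $X$ range over all intersections of hyperplanes $n^\perp$ with $n\in\mathcal N$, including $\mathbb R^p$ itself. Let $P_X$ be the orthogonal projection onto $X$, and let $\tau$ be the least nonzero value of $\|P_Xn\|$. Choose $0=\rho_0<\dots<\rho_p$ so that
$$\tau^2(\rho_{j+1}^2-\rho_j^2)>(K+2p+\sqrt p\,\rho_j)^2 .$$
Define the convex function
$$V(\theta)=\max_X\big(\|P_X\theta\|^2+\rho^2_{\operatorname{codim}X}\big)\ \ge\ \|\theta\|^2 .$$

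Suppose that $V(\theta')>\rho_p^2+1$. Let $X$, of codimension $j$, attain the maximum, and put $u=P_X\theta'$. Then $\|u\|>1$, and $2u$ is a subgradient of $V$ at $\theta'$. Comparison with $\mathbb R^p$ gives $\|\theta'-u\|\le\rho_j$.

If $n\in\mathcal N$ and $n^Tu\ne0$, comparison with $X\cap n^\perp$ gives
$$(n^Tu)^2/\|P_Xn\|^2\ge\rho_{j+1}^2-\rho_j^2 .$$
Hence $|n^Tu|>K+2p+\sqrt p\,\rho_j$. But each $n$ in (3.1) has $n^Tu\ge-K-2p-\sqrt p\,\rho_j$. So each such $n$ has $n^Tu\ge0$.

Taking $c=\beta u/\|u\|$ in (3.1) gives $u^T\bar g_L(\theta)\ge\beta$. Lemma 2.1 proves the first assertion, with $R_p^2=\rho_p^2+1$.

Finally, suppose that $\hat\theta_k\to\theta_\infty$. By (2.4), $0$ is a convex combination of the values of $\bar g_L$ on the hypercubes containing $\theta_\infty$. So Lemma 3.2 applies with $G=c=0$ and $x=\lfloor\theta_\infty\rfloor$. Every nonempty proper $S$ is then a top set, so $\|x\|_\infty\le K$. Q.E.D.

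## 3.3 Choice of Perturbation Rule

Independent measurement errors of variance $\sigma^2$ add $2\sigma^2E\|W\|^2$ to the second moment of the gradient estimate. The Bernoulli rule has $E\|W\|^2=p$. We now minimize this factor among unit rules that are stable on both classes.

For $|S|=s$, let
$$q_S=\frac{\mathbf 1_S}{s}-\frac{\mathbf 1_{N\setminus S}}{p-s},$$
omitting a term whose denominator is zero. Its norm $r_s$ equals $\sqrt{p/(s(p-s))}$ for $0<s<p$, and $r_0=r_p=p^{-1/2}$. Put $\Gamma_p=\frac12\sum_{s=0}^pr_s$. The *arcsine rule* is generated as follows.

Step 1: Draw $s\in\{0,\dots,p\}$ with probability $r_s/(2\Gamma_p)$.

Step 2: Draw $A$ uniformly among the subsets of $N$ of size $s$.

Step 3: Set $\Delta=\mathbf 1_A-\mathbf 1_{N\setminus A}$ and $W=\Gamma_p\,q_A/r_s$.

**Theorem 3.3.** The arcsine rule has the Shapley value, so Theorems 3.1(a) and 3.2 apply to it. Every unit rule that is stable on both classes has $E\|W\|^2\ge\Gamma_p^2$, and the arcsine rule attains this bound. Moreover, $\Gamma_p^2<\pi^2p/4$, and $\Gamma_p^2/p\to\pi^2/4$.

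*Proof.* Collecting the coefficients in the average of the marginal vectors writes the Shapley value as $\sum_S\binom p{|S|}^{-1}q_S\,v(S)$. Since $q_{N\setminus S}=-q_S$, this is the value of the arcsine rule. Applying it to additive games verifies $E(W\Delta^T)=I$. Also $\|W\|=\Gamma_p$.

By Theorem 2.1, any unit rule that is stable on both classes has these same coefficients:
$$E[W;A=S]-E[W;A=N\setminus S]=\binom p{|S|}^{-1}q_S .$$
Summing the norms over $S$ gives $2E\|W\|\ge2\Gamma_p$, and hence $E\|W\|^2\ge\Gamma_p^2$.

The function $(t(p-t))^{-1/2}$ is convex on $(0,p)$ and has integral $\pi$. Therefore
$$\sum_{s=1}^{p-1}\frac1{\sqrt{s(p-s)}}\le\int_{1/2}^{p-1/2}\frac{dt}{\sqrt{t(p-t)}}\le\pi-2\sqrt{2/p}.$$
Thus $\Gamma_p\le\frac\pi2\sqrt p-\sqrt2+p^{-1/2}<\frac\pi2\sqrt p$. The sum on the left is a Riemann sum that tends to $\pi$. Q.E.D.

The error in Theorem 3.1(b) can be removed by refining the grid, still with two measurements per iteration.

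**Corollary 3.1.** Let $L\in\mathcal L$ and $n=2p$. Run the arcsine rule, but replace each measurement at $x$ by a measurement of $L$ at $\lfloor(x+j\mathbf 1)/n\rfloor$, where $j$ is independent and uniform on $\{0,\dots,n-1\}$. Then a.s. the integer point nearest to $\hat\theta_k/n$ equals $\theta^*$ for all large $k$.

*Proof.* These measurements satisfy (ii) for the Lipschitz loss
$$L_n(x)=\frac1n\sum_{j=0}^{n-1}L\big(\lfloor(x+j\mathbf 1)/n\rfloor\big),$$
whose unique minimizer is $n\theta^*$. The same formula applied to $\tilde L$ gives a submodular function that is invariant under adding $\mathbf 1$ and equals $L_n$ at $x_0=0$. So $L_n\in\mathcal L$. Theorem 3.1(a) gives $\limsup_k\|\hat\theta_k/n-\theta^*\|_\infty\le(p-1)/(2p)<1/2$. Q.E.D.

# Chapter 4: Conclusions

## 4.1 Summary

Whether discrete convexity makes DSPSA stable depends on the kind of convexity. Given the null player axiom, symmetry is the exact condition for $M^\natural$-convex losses, and efficiency is the exact condition for $L^\natural$-convex losses. The Bernoulli rule is therefore stable for the resource allocation losses in $\mathcal M$, but it can diverge on $\mathcal L$. The arcsine rule is stable on both classes and uses the same number of measurements per iteration.

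## 4.2 Future Work

The constant $R_p$ obtained here grows faster than any polynomial. We have a polynomial bound only for limits of convergent trajectories, and we do not know whether one holds in general. The classification is complete for unit rules and Lipschitz losses. We have not classified wider dependent perturbations, or treated losses of faster growth or the constrained algorithm.
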